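\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lmu}{\mathcal L^2(\mu)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Monte Carlo on a single sample\\ from a single variance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method MinMC approximates the prices $\E_\theta[X]$ in a whole family of
models by a penalized least squares fit to one simulated payoff per model.
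Detering, Hufnagel and Kr\"uhner bounded its error using operator theory. We
give a short proof of their theorem, in mean square and with an explicit
constant. The error bound follows from Parseval's identity, the variance of a
real-valued sample mean and the Cauchy--Schwarz inequality. All it uses about
the minimizer is that it does no worse than the zero function and the true
price function.
\end{abstract}

\section{Introduction}

Let $\Gamma$ be a family of pricing models, and let $h_0(\theta)=\E_\theta[X]$
be the price of a payoff $X$ in the model $\theta\in\Gamma$. Classical Monte
Carlo treats one $\theta$ at a time. MinMC instead draws a random model
$\Theta$ with law $\mu$ and then one payoff $X$ in that model, so that
$h_0(\Theta)=\E[X\mid\Theta]$. If $X$ and $h(\Theta)$ are square integrable,
then $X-h_0(\Theta)$ is orthogonal to $h(\Theta)-h_0(\Theta)$, and hence
\begin{equation}\label{eq:V}
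  V(h):=\E[(h(\Theta)-X)^2]=V(h_0)+\|h-h_0\|_{\Lmu}^2 .
\end{equation}
The price function therefore minimizes $V$. The method replaces $V$ by its
average $V_N$ over $N$ samples, adds a ridge term $\lambda\|h\|^2$ and
minimizes over a Hilbert space $H$ of functions. The main theorem of Detering,
Hufnagel and Kr\"uhner \cite[Theorem 2.2]{DHK} says that the minimizer exists
and that its expected $\Lmu$-distance to $h_0$ is at most
$C\max\{\lambda^{-2}N^{-1/2},\sqrt\lambda\}$.

Our proof treats $V_N$ itself as an ordinary Monte Carlo estimator. Both $V$
and $V_N$ are quadratic polynomials in the coordinates of $h$, and each
coefficient of $V_N$ is a sample mean for the matching coefficient of $V$.
Under the moment assumptions of \cite{DHK}, the variances of all these
coefficients have a finite sum. This controls $V_N-V$ on the whole of $H$. The
theorem then follows by comparing the minimizer with $0$ and with $h_0$.

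\subsection{Literature review}

Learning prices from single simulated payoffs with neural networks was
proposed in \cite{HS}, see also \cite{BBGJJ}. The proof in \cite{DHK}
introduces a second minimizer $h_\lambda$, that of $V+\lambda\|\cdot\|^2$, and
expresses both minimizers through inverses of covariance operators. It then
uses a perturbation bound for these inverses, Monte Carlo estimates in $H$ and
in the Hilbert--Schmidt class, and spectral calculus.

The estimator is a kernel ridge regression, for which shorter arguments are
known. The simplest we are aware of is due to Smale and Zhou \cite{SZ}; a
version using only second moments is given in \cite{PM}. It is written for
bounded kernels, but it can be adapted to the present setting. It still needs
the second minimizer $h_\lambda$, the normal equations of both problems, a
bound on an inverse operator, an $H$-valued variance estimate and a separate
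estimate of the bias. Leave-one-out arguments \cite{BE,Zha} also need a second
minimizer, fitted to a modified sample, together with a stability estimate. The
elementary analysis in \cite{MR} is of a related kind. It gives finer bounds
for bounded kernels and bounded conditional variance, using the
Sherman--Morrison formula and operator convexity. Our error bound needs none of
these tools. It does not even use that the objective is convex.

The ideas we do use are classical. Comparing a penalized minimizer with $0$ and
with the target is standard in empirical risk minimization, see \cite{SC}. The
accompanying uniform bound on $V_N-V$ is usually derived for bounded data, from
covering numbers or from symmetrization and contraction. We replace this step
by Lemma~\ref{l:MC}, which is the $\ell^2$ version of a device of Greenshtein
and Ritov \cite{GR}. They write the risk of a linear predictor $\beta$ as a
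quadratic form in $(-1,\beta)$ and bound its sampling error through the
$\ell^1$-norm of this vector. The closest result for kernels that we know is
that of Staib and Jegelka \cite[Section 4]{SJ}. For the Gaussian kernel and
noise-free data, they bound $V-V_N$ on balls by placing the loss in a second
reproducing kernel Hilbert space. Our contribution is the observation that the
$\ell^2$ version needs just the moments assumed in \cite{DHK}, and that it is
enough for their theorem.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves
them. The proofs rely on no result from the papers cited above.

\section{Main results}\label{sec:main}

We work in the setting of \cite{DHK}. Let $\Gamma$ be a separable metric space,
$\Theta$ a $\Gamma$-valued random variable with law $\mu$, and $X$ a real
random variable. Let $(X_i,\Theta_i)$, $i\in\N$, be independent copies of
$(X,\Theta)$. Let $H\subseteq C(\Gamma,\R)$ be a Hilbert space with norm
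$\|\cdot\|$ and reproducing kernel $k$. This means that
$k_\theta:=k(\theta,\cdot)\in H$ and $h(\theta)=\ip{h}{k_\theta}$ for all
$h\in H$ and $\theta\in\Gamma$.

\begin{assumptions}\label{ass}
With the labels of \cite{DHK}, we assume throughout:
\begin{enumerate}[leftmargin=2cm]
  \item[(A1)] $\E[k(\Theta,\Theta)^2]<\infty$.
  \item[(A3)] $\E[X^4]<\infty$.
  \item[(A4)] $\E[X\mid\Theta]=h_0(\Theta)$ for some $h_0\in H$.
\end{enumerate}
\end{assumptions}

The remaining assumption (A2) of \cite{DHK}, that $\mu$ has full support, is
not needed. Together, (A1) and (A3) say exactly that
\[
  \kappa:=\E\big[(X^2+k(\Theta,\Theta))^2\big]^{1/2}<\infty .
\]
Since $h(\Theta)^2\le\|h\|^2k(\Theta,\Theta)$, identity \eqref{eq:V} holds for
every $h\in H$. For $N\in\N$, $\lambda>0$ and $h\in H$ put
\[
  V_N(h):=\frac1N\sum_{i=1}^N(h(\Theta_i)-X_i)^2,\qquad
  V_{N,\lambda}(h):=V_N(h)+\lambda\|h\|^2 .
\]

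\begin{theorem}\label{t:main}
For all $N\in\N$ and $\lambda>0$, the function $V_{N,\lambda}$ has a unique
minimizer $h_{N,\lambda}\in H$, and
\begin{equation}\label{eq:ms}
  \E\big[\|h_{N,\lambda}-h_0\|_{\Lmu}^2\big]
  \le\lambda\|h_0\|^2+\frac{\kappa}{\sqrt N}+\frac{\kappa^2}{\lambda\sqrt N}.
\end{equation}
In particular, with $C:=(\|h_0\|^2+\kappa+\kappa^2)^{1/2}$,
\begin{equation}\label{eq:rate}
  \E\big[\|h_{N,\lambda}-h_0\|_{\Lmu}\big]
  \le C\max\big\{\lambda^{-2}N^{-1/2},\sqrt\lambda\big\}.
\end{equation}
\end{theorem}

\begin{remark}
The constant $C$ depends on neither $N$ nor $\lambda$. Taking
$\lambda=\lambda_N$ for an arbitrary positive sequence gives
\cite[Theorem 2.2]{DHK} in full. Moreover, the proof of \eqref{eq:ms} and
\eqref{eq:rate} applies unchanged to every $H$-valued random variable $g$ with
$V_{N,\lambda}(g)\le\min\{V_{N,\lambda}(0),V_{N,\lambda}(h_0)\}$. So the bounds
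also cover an inexact numerical minimizer, as long as it lies in $H$ and
reaches this level.
\end{remark}

The next proposition collects two by-products. Neither is used in the proof of
the theorem.

\begin{proposition}\label{p:extra}
For all $N\in\N$ and $\lambda>0$,
\begin{align}
  \E\Big[\big|V_N(h_{N,\lambda})-\E[\Var(X\mid\Theta)]\big|\Big]
  &\le\lambda\|h_0\|^2+\frac{2\kappa}{\sqrt N}
     +\frac{2\kappa^2}{\lambda\sqrt N},\label{eq:loss}\\
  \E\big[\|h_{N,\lambda}-h_0\|_{\Lmu}\big]
  &\le\sqrt{\lambda(1+\|h_0\|^2)}\,
     \Big(1+\frac{\kappa}{\lambda\sqrt N}\Big)^{3/2}.\label{eq:fast}
\end{align}
\end{proposition}

By \eqref{eq:loss}, the training loss converges in $\mathcal L^1$ whenever
$\lambda_N\to0$ and $\lambda_N\sqrt N\to\infty$. This contains
\cite[Proposition 2.4]{DHK}. For $\lambda=N^{-1/2}$, the bound \eqref{eq:fast}
is of order $N^{-1/4}$, whereas the best order in \eqref{eq:rate} is
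$N^{-1/10}$. The order $N^{-1/4}$ is familiar in kernel ridge regression; see
\cite{CD} and, for unbounded signature kernels, \cite{BK}.

\begin{example}
Let $\Gamma=[0,\infty)$ and let $\mu$ be the standard exponential law. Let $H$
consist of the locally absolutely continuous functions $h$ with
$\|h\|^2=h(0)^2+\int_0^\infty h'(t)^2\,dt<\infty$. Its kernel
$k(s,t)=1+\min\{s,t\}$ is unbounded. Consider the at-the-money Black--Scholes
put $X=(1-e^{\Theta W-\Theta^2/2})_+$, where $W$ is standard normal and
independent of the volatility $\Theta$. With $\Phi$ the distribution function
of $W$, its price is $h_0(\theta)=2\Phi(\theta/2)-1$. Here
$\|h_0\|^2=1/(2\sqrt\pi)$ and $\kappa^2\le\E[(2+\Theta)^2]=10$, so $C<4$.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}

The $k_\theta$, with $\theta$ in a countable dense subset of $\Gamma$, span a
dense subspace of $H$, because a continuous function that vanishes on this
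subset is zero. Hence $H$ has a finite or countable orthonormal basis
$e_1,e_2,\dots$, and Parseval's identity gives
\begin{equation}\label{eq:parseval}
  h(\theta)=\sum_j\ip{h}{e_j}\,e_j(\theta),\qquad
  k(\theta,\theta')=\sum_je_j(\theta)e_j(\theta').
\end{equation}
In particular, $k$ is jointly measurable. We write $\E_N$ for the average over
the sample, so that, for instance, $V_N(h)=\E_N[(h(\Theta)-X)^2]$.

\begin{lemma}\label{l:MC}
There is a random variable $D_N\ge0$ with $\E[D_N^2]\le\kappa^2/N$ such that,
for every outcome of the sample,
\[
  |V_N(h)-V(h)|\le D_N\,(1+\|h\|^2)\qquad\text{for all }h\in H .
\]
\end{lemma}

\begin{proof}
Let $Z:=(X,e_1(\Theta),e_2(\Theta),\dots)$. By \eqref{eq:parseval}, its
$\ell^2$-norm satisfies $|Z|^2=X^2+k(\Theta,\Theta)$. Put
$\Delta_{jl}:=(\E_N-\E)[Z_jZ_l]$ and
$D_N:=(\sum_{j,l}\Delta_{jl}^2)^{1/2}$. Each $\Delta_{jl}$ is the error of a
real-valued sample mean, so
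\[
  \E[D_N^2]=\frac1N\sum_{j,l}\Var(Z_jZ_l)
  \le\frac1N\sum_{j,l}\E[Z_j^2Z_l^2]
  =\frac{\E[|Z|^4]}{N}=\frac{\kappa^2}{N}.
\]
For all $u,v\in\ell^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
  \big|(\E_N-\E)[(u\cdot Z)(v\cdot Z)]\big|
  =\Big|\sum_{j,l}u_jv_l\Delta_{jl}\Big|\le D_N\,|u|\,|v|.
\end{equation}
Here sum and expectation commute because
$\sum_{j,l}|u_jv_lZ_jZ_l|\le|u|\,|v|\,|Z|^2$ is integrable. Now take
$u=v=(-1,\ip{h}{e_1},\ip{h}{e_2},\dots)$. Then $u\cdot Z=h(\Theta)-X$ and
$|u|^2=1+\|h\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Existence.} We verify the usual formula, cf.\ \cite{SHS}. The Gram matrix
$G:=(k(\Theta_i,\Theta_j))_{i,j\le N}$ is positive semidefinite, so we may set
$c:=(G+N\lambda I)^{-1}(X_1,\dots,X_N)^\top$ and $g:=\sum_ic_ik_{\Theta_i}$.
Then $g(\Theta_i)-X_i=-N\lambda c_i$, which gives
\begin{equation}\label{eq:normal}
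  \E_N[(g(\Theta)-X)f(\Theta)]+\lambda\ip{g}{f}=0,\qquad f\in H.
\end{equation}
Expanding the squares yields
$V_{N,\lambda}(g+f)\ge V_{N,\lambda}(g)+\lambda\|f\|^2$. Thus
$g=h_{N,\lambda}$ is the unique minimizer. The formula also shows that
$g(\theta)$ is jointly measurable in the sample and $\theta$.

\emph{Error bound.} Comparing $V_{N,\lambda}(g)$ with $V_{N,\lambda}(h_0)$ and
with $V_{N,\lambda}(0)$ gives
\[
  V_N(g)\le V_N(h_0)+\lambda\|h_0\|^2
  \qquad\text{and}\qquad \lambda\|g\|^2\le\E_N[X^2].
\]
Lemma~\ref{l:MC} holds for all $h$ at once, so it applies to $h=g$. We obtain
\[
  V(g)\le V_N(h_0)+\lambda\|h_0\|^2+D_N+\lambda^{-1}D_N\,\E_N[X^2].
\]
Now take expectations. We have $\E[V_N(h_0)]=V(h_0)$. Since
$\E[(\E_N[X^2])^2]\le\E[X^4]\le\kappa^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dev}
  \E\big[D_N+\lambda^{-1}D_N\,\E_N[X^2]\big]
  \le\frac{\kappa}{\sqrt N}+\frac{\kappa^2}{\lambda\sqrt N}.
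\end{equation}
As $V(g)-V(h_0)=\|g-h_0\|_{\Lmu}^2$ by \eqref{eq:V}, this proves
\eqref{eq:ms}.

Finally, let $m$ be the maximum in \eqref{eq:rate}, so that $\lambda\le m^2$.
The numbers $N^{-1/2}$ and $\lambda^{-1}N^{-1/2}$ are both at most $\lambda$ if
$\lambda\ge1$, and both at most $\sqrt\lambda\cdot\lambda^{-2}N^{-1/2}$ if
$\lambda<1$. In either case they are at most $m^2$. So the right-hand side of
\eqref{eq:ms} is at most $C^2m^2$, and Jensen's inequality gives
\eqref{eq:rate}.
\end{proof}

It remains to prove the two by-products. For \eqref{eq:fast} we follow the
familiar pattern of bounding the error on the sample first and then
transferring the bound to $\mu$.

\begin{proof}[Proof of Proposition~\ref{p:extra}]
Let $g:=h_{N,\lambda}$. We have $\E[\Var(X\mid\Theta)]=V(h_0)$ and, by
\eqref{eq:V},
\[
  |V_N(g)-V(h_0)|\le|V_N(g)-V(g)|+\|g-h_0\|_{\Lmu}^2 .
\]
The expectation of the first term is bounded by \eqref{eq:dev}, and that of the
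second by \eqref{eq:ms}. This proves \eqref{eq:loss}.

For \eqref{eq:fast}, fix an outcome of the sample with $D_N<\infty$ and put
\[
  f:=g-h_0,\qquad b:=(1+\|h_0\|^2)^{1/2},\qquad
  s:=\E_N[f(\Theta)^2]+\lambda\|f\|^2 .
\]
Let $u:=(-1,\ip{h_0}{e_1},\dots)$ and $v:=(0,\ip{f}{e_1},\dots)$. For these
fixed vectors, $u\cdot Z=h_0(\Theta)-X$ and $v\cdot Z=f(\Theta)$, so
$\E[(u\cdot Z)(v\cdot Z)]=0$ by (A4). From \eqref{eq:normal} and \eqref{eq:CS}
we get
\[
  s=-\E_N[(u\cdot Z)(v\cdot Z)]-\lambda\ip{h_0}{f}
  \le(D_N+\lambda)\,b\,\|f\|\le(D_N+\lambda)\,b\sqrt{s/\lambda}.
\]
Hence $s\le\lambda b^2(1+D_N/\lambda)^2$. Applying \eqref{eq:CS} to the pair
$(v,v)$ gives
\[
  \|f\|_{\Lmu}^2\le\E_N[f(\Theta)^2]+D_N\|f\|^2
  \le(1+D_N/\lambda)\,s\le\lambda b^2(1+D_N/\lambda)^3 .
\]
Take square roots and then expectations. By the inequalities of Jensen and
Minkowski,
\[
  \E\big[(1+D_N/\lambda)^{3/2}\big]\le\E\big[(1+D_N/\lambda)^2\big]^{3/4}
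  \le\Big(1+\frac{\kappa}{\lambda\sqrt N}\Big)^{3/2},
\]
and \eqref{eq:fast} follows.
\end{proof}

\end{document}
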